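# Dying ReLU as Error Correction: Isometric Initialization at Logarithmic Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Shin, Su and Karniadakis proved that width $\log_2(L/\delta)$ keeps a random ReLU network of depth $L$ from being constant, with probability $1-\delta$. They proposed an asymmetric initialization to improve the base of the logarithm. We show that asymmetry can achieve much more. We construct an initialization with i.i.d. neurons for which width $d^{O(1)}\varepsilon^{-2}\log(L/\delta)$ makes every hidden layer a $(1\pm\varepsilon)$-isometry on a whole ball of inputs in $\mathbb R^d$. For fixed $d\ge2$, no initialization with i.i.d. neurons can improve this by more than a constant factor. Polylogarithmic width suffices even if each layer after the first has i.i.d. weights. In contrast, for $d\ge3$, a symmetric initialization needs width linear in $L$ unless its gradients explode. So does an initialization that keeps all neurons active.

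## 1 Introduction

A deep and narrow ReLU network may lose its input before training begins. In the extreme case it is *born dead*, that is, initialized as a constant function. Lu, Shin, Su and Karniadakis [1] proved that at fixed width this happens with probability tending to one as the depth $L$ grows. For the usual symmetric initializations, they also showed that width $N=\log_2(L/\delta)$ keeps the probability below $\delta$. Related bounds are in [2]. To make narrow networks more usable, [1] introduced the randomized asymmetric initialization (RAI), in which each neuron independently gives a positive value to one randomly chosen parameter.

A nonconstant network may still be nearly constant, and stronger guarantees have required far more width. For independent symmetric weights, Hanin [3] and Hanin and Nica [4] showed that the fluctuations of the input–output Jacobian grow exponentially in $L/N$. Later schemes correlate the incoming weights of a neuron [5] or tune the Lyapunov exponent to zero [6], but they do not remove these fluctuations. Isometry at small width is known when different neurons are coupled through orthogonality and weight sharing [7, 8]. For i.i.d. neurons, we know of no earlier isometry guarantee at width $o(L)$.

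A small example shows the difficulty. Push the idea of RAI to its limit, so that each neuron copies one uniformly chosen neuron of the preceding layer. No ReLU after the first layer then blocks a signal. However, this is the Wright–Fisher model of genetic drift. After order $N$ layers all neurons copy the same ancestor, and at most one input direction remains.

We prove that this failure is shared by all symmetric schemes and all schemes with no inactive neurons, as long as their gradients do not explode. We then show that it can be overcome within the class to which RAI belongs. For fixed input dimension, the conclusion of [1] can be strengthened from "nonconstant" to "isometric" at the same logarithmic order of width. A matching lower bound shows that this is the limit for the class.

The construction stores each input coordinate in many neurons, marked by constant offsets. Neurons that combine the wrong inputs die, or kill the neurons that read them. The surviving combinations restore the proportions of the coordinates, so sampling errors do not accumulate.

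Several ingredients come from elsewhere. Restoration by randomly wired layers goes back to von Neumann [9]. The closest result in spirit is that of Makur, Mossel and Polyanskiy [10], who preserve one bit in a noisy random Boolean network of logarithmic width. Here a real vector must be carried exactly, for all inputs at once. Coexistence through mutual dependence is the idea behind the hypercycle [11], and our mixing pattern is the perfect shuffle [12].

Section 2 fixes notation and Section 3 states the lower bounds. Section 4 presents the construction, and Section 5 concludes. The appendices contain the proofs.

## 2 Mathematical setup

Let $\phi(z)=\max\{z,0\}$ act entrywise. We consider $L$ hidden layers of width $N$,
$$
h^0(x)=x,\qquad \mathcal N^\ell(x)=W^\ell h^{\ell-1}(x)+b^\ell,\qquad h^\ell(x)=\phi(\mathcal N^\ell(x)),
$$
with inputs in the open ball $B_r\subset\mathbb R^d$ centered at $0$.

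An initialization has **i.i.d. neurons** if the layers are independent and, within each layer, the rows of $[W^\ell,b^\ell]$ are i.i.d. Their law may depend on $\ell$ and on all parameters of the problem. The He initialization and RAI are examples. We call such an initialization

- **entrywise i.i.d.** if, in each layer $\ell\ge2$, the weights are i.i.d. and independent of the biases;
- **symmetric** if, in each layer $\ell\ge2$, changing the sign of any one entry of a row preserves its law;
- **always active** if almost surely $\mathcal N^\ell\ge0$ on $B_r$ for all $\ell\ge2$.

For $0<\varepsilon\le1/2$, let $\mathfrak I_\ell$ be the event that
$$
(1-\varepsilon)\|x-y\|^2\le\frac1N\|h^\ell(x)-h^\ell(y)\|^2\le(1+\varepsilon)\|x-y\|^2\qquad\text{for all }x,y\in B_r .
$$
On $\mathfrak I_L$, a Gaussian output layer almost surely separates any two given inputs, so the network is not born dead.

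Let $J_\ell(x)$ be the $N\times d$ Jacobian of $h^\ell$. We measure gradient explosion by
$$
\Gamma_\ell(x)=\frac{\mathbb E\|J_\ell(x)\|_F^2}{dN}.
$$
The $\sigma$-algebra generated by the first $\ell$ layers is $\mathcal F_\ell$, and $\mathbf 1$ is the all-ones vector. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 Width lower bounds for i.i.d. neurons

The first bound makes no assumption on the laws of the neurons.

**Theorem 3.1.** *Let $d\ge2$, $\varepsilon\le2^{-9}$, $0<\delta\le1/2$ and $\emptyset\ne\mathcal S\subset\{1,\dots,L\}$. If an initialization with i.i.d. neurons satisfies $P\big(\bigcap_{\ell\in\mathcal S}\mathfrak I_\ell\big)\ge1-\delta$, then*
$$
N\ge c\,\varepsilon^{-2}\log\big(c|\mathcal S|/\delta\big).
$$

*Proof.* See Appendix A. ∎

For a single layer, this has the order of the Johnson–Lindenstrauss lower bound for random linear maps [13]. The next bound is exponentially larger in $L$. It covers the standard schemes, and also those that prevent dying neurons completely.

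**Theorem 3.2.** *Let $d\ge3$. Consider an initialization with i.i.d. neurons and square-integrable weights that is symmetric or always active. Then, for almost every $x\in B_r$,*
$$
P(\mathfrak I_L)\le 2\,\Gamma_L(x)\,e^{-dL/(9N)} .
$$
*In particular, $P(\mathfrak I_L)\ge1/2$ requires $N\ge dL/\big(9\log(4\Gamma_L(x))\big)$.*

*Proof.* See Appendix B. ∎

The symmetric case is a distribution-free form of the phenomenon found in [3, 4]. The always active case shows that eliminating the dying ReLU leaves the obstruction in place.

## 4 Error-correcting initialization

The following is our main result.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $d\ge2$, $r>0$, $\varepsilon,\delta\in(0,1/2]$ and*
$$
N\ge d^{C_0}\varepsilon^{-2}\log(L/\delta).
$$

*(a) There is an initialization with i.i.d. neurons such that $P\big(\bigcap_{\ell\le L}\mathfrak I_\ell\big)\ge1-\delta$. Its weights, biases and activations on $B_r$ are bounded in terms of $d,r,\varepsilon$ alone.*

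*(b) There is an entrywise i.i.d. initialization such that, with probability at least $1-\delta$, the events $\mathfrak I_\ell$ hold for all odd $\ell\le L$. If $N\ge d^{C_0}\varepsilon^{-3}\log^3(L/\delta)$, the same is true for all $\ell\le L$. Its weights, biases and activations on $B_r$ are bounded in terms of $d,r,N$ alone.*

*In both cases $\Gamma_\ell\le d^{C_0}$ on $B_r$ for every $\ell$. The laws are finitely supported, do not depend on $L$ or $\delta$, and have period $8$ in $\ell\ge2$.*

Together with Theorem 3.1, this determines the optimal width.

**Corollary 4.2.** *Fix $d\ge2$. Let $\varepsilon\le2^{-9}$, $\delta\le1/2$ and $L/\delta\ge C$. The least width at which some initialization with i.i.d. neurons achieves $P\big(\bigcap_{\ell\le L}\mathfrak I_\ell\big)\ge1-\delta$ is*
$$
\Theta_d\big(\varepsilon^{-2}\log(L/\delta)\big).
$$

### 4.1 Proposed initialization

After padding the input with zeros, we may assume $d=2^q$. The set of *types* is $\Sigma=\mathbb Z_d\times\{0,1\}$, of size $n=2d\ge4$. We add an *idle* type $*$ and put $\Sigma_*=\Sigma\cup\{*\}$.

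Choose *labels* $a_\sigma\in(1/2,1)$, $\sigma\in\Sigma$, and a number $\alpha\in(1,2)$, all algebraically independent over $\mathbb Q$. Put $a_*=3$ and $g_*=0$. A layer is **coded** with *signals* $g_\sigma\in\mathbb R^d$ if each of its neurons equals, on $B_r$, either $0$ or
$$
a_\sigma+\langle g_\sigma,x\rangle\qquad\text{for some }\sigma\in\Sigma_* .
$$
In the second case we say that the neuron has type $\sigma$.

**Weight magnitudes.** Fix an integer $k\ge4$. For $K\ge2$ put $\kappa=K^{-3}/\sqrt2$ and
$$
w_0=K,\qquad w_1=\alpha K+\kappa,\qquad w_2=\alpha^2K+2\alpha\kappa .
$$
Then $K\le w_t\le5K$, and
$$
w_{s+1}-\alpha w_s=\alpha^s\kappa\qquad(s=0,1). \tag{4.1}
$$
For an integer array $z=(z_{t\sigma})$ indexed by $\{0,1,2\}\times\Sigma_*$, write
$$
a(z)=\sum_{t,\sigma}z_{t\sigma}w_ta_\sigma,\qquad g(z)=\sum_{t,\sigma}z_{t\sigma}w_tg_\sigma .
$$
If $z\ne0$, then $a(z)/K\to\sum z_{t\sigma}\alpha^ta_\sigma\ne0$ as $K\to\infty$. We can therefore fix $K$ so that
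$$
|a(z)|\ge6\qquad\text{whenever }0<\|z\|_1\le k+4. \tag{4.2}
$$
Finally, set $\zeta=1/(20kKr)$.

**Phases.** An odd layer $\ell$ has *phase* $j=(\ell-1)/2 \bmod 4$. Each phase has a number $m_j$ of magnitudes in use, an intensity $\Lambda_j$, and a *target* array $\nu^\tau$ for every $\tau\in\Sigma$. Let $\mathbf e_{t,\sigma}$ denote the unit arrays.

In phases $1,2,3$, we take $m_j=1$ and $\nu^\tau=\mathbf e_{0,\tau}$. In phase $0$, we take $m_0=3$ and
$$
\nu^{(u,s)}=\big(\mathbf e_{s+1,(2u,0)}-\mathbf e_{s,(2u,1)}\big)\pm\big(\mathbf e_{s+1,(2u+1,0)}-\mathbf e_{s,(2u+1,1)}\big). \tag{4.3}
$$
The sign is $+$ for $0\le u<d/2$ and $-$ for $d/2\le u<d$. The intensities, and a probability $p_0\le1/(en)$, are chosen in Section 4.2.

**Layers.** All neurons are drawn independently, as follows.

1. *First layer.* Let $g_{(u,s)}=\zeta\alpha^se_u$, where $(e_u)$ is the standard basis. A neuron has each type in $\Sigma$ with probability $p_0$, is idle with probability $1/e$, and is zero otherwise.

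2. *Test layer*, following an odd layer of phase $j$. Draw independent *digits* $\xi_{it}$, for $1\le i\le N$ and $0\le t<m_j$. Each equals $1$ or $-1$ with probability $\Lambda_j/(2N)$ apiece, and $0$ otherwise. Let $T$ be the number of nonzero digits. If $T>k$, reset all digits to zero. The $i$-th weight is $-\sum_tw_t\xi_{it}$. Independently, choose a uniform $\tau\in\Sigma$ and a uniform sign $\chi$, and use the bias
$$
\chi\big(3-a_\tau+a(\nu^\tau)\big).
$$

3. *Filter layer*, following a test layer. Each weight is independently $-1$ with probability $2/N$, and $0$ otherwise. The bias is $3$.

If $k=3N$, no reset occurs and the initialization is entrywise i.i.d. The test layers are symmetric, so after the first layer all asymmetry lies in the filters. In Appendix E each layer is also rescaled by a deterministic constant.

**Lemma 4.3.** *For every outcome, all layers are affine on $B_r$ and all odd layers are coded. In phase $j$ the signals are*
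$$
g_{(u,s)}=\zeta_j\alpha^so_u,\qquad(\zeta_0,\zeta_1,\zeta_2,\zeta_3)=\zeta\,(1,K^{-3},K^{-2},K^{-1}),
$$
*where $(o_u)$ is a deterministic orthonormal basis that depends on the layer.*

*Proof.* See Appendix C. ∎

### 4.2 Frequency analysis

By Lemma 4.3, the geometry of an odd layer depends only on the vector $p=(p_\sigma)_{\sigma\in\Sigma}$ of its type frequencies. We choose the parameters so that errors in $p$ are corrected.

Let $S_i(y)$ be the probability that a rate-one continuous-time simple random walk on $\mathbb Z$, started at $0$, is at $i$ at time $y$. Appendix E shows that a test layer and its filter send $p$ approximately to $F_j(p)$, where
$$
F_j(p)_\tau=\frac{S_0(\Lambda_j/e)^{m_j}}{en}\prod_{t<m_j}\prod_{\sigma\in\Sigma}S_{|\nu^\tau_{t\sigma}|}(\Lambda_jp_\sigma). \tag{4.4}
$$

**Theorem 4.4.** *There are $\Lambda_0,\dots,\Lambda_3\in[1/2,n^C]$ and $p_0,\dots,p_3\in[n^{-C},1/(en)]$ such that*
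$$
F_j(p_j\mathbf 1)=p_{j+1}\mathbf 1\quad(0\le j\le3),\qquad p_4=p_0 .
$$
*Moreover, the derivative $A$ of $F_3\circ F_2\circ F_1\circ F_0$ at $p_0\mathbf 1$ satisfies $\|A\|_{\infty\to\infty}\le C$ and $A^q=0$.*

*Proof.* See Appendix D. ∎

Thus every sampling error is erased, to first order, within $\log_2d$ periods. Appendix E deduces Theorem 4.1 from this fact.

### 4.3 Comparison with other initializations

Theorem 3.2 applies to the He initialization and all its rescalings. RAI is neither symmetric nor always active, but it can be treated directly.

In [1], one of the $N+1$ parameters of a neuron has the law $\mathrm{Beta}(2,1)$, whose second moment is $1/2$. The others are centered Gaussians of variance $\sigma_w^2/N$, with $\sigma_w\approx0.6007$. Products of distinct weights have mean zero, and each weight has second moment $(1/2+\sigma_w^2)/(N+1)$. Since $\phi$ is $1$-Lipschitz, for $\ell\ge2$,
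$$
\mathbb E\|h^\ell(x)-h^\ell(y)\|^2\le0.87\;\mathbb E\|h^{\ell-1}(x)-h^{\ell-1}(y)\|^2 .
$$
RAI therefore contracts distances exponentially at every width.

In our scheme, each test neuron is dead on all of $B_r$ with conditional probability exactly $1/2$. For fixed $d$ and $\varepsilon$, the scheme of Theorem 4.1(a) is thus isometric up to depth $e^{\Omega(N)}$ and born dead at depth $\gg2^N$, both with high probability. Theorem 3.2 shows that it needs both its asymmetry and its inactive neurons.

## 5 Conclusion

For i.i.d. neurons and fixed input dimension, the width needed for isometry is $\Theta(\varepsilon^{-2}\log(L/\delta))$. In its dependence on $L$ and $\delta$, this is the order that [1] obtained for avoiding a constant network. The familiar requirement $N\gtrsim L$ is therefore not a consequence of independence.

Our results concern the dependence on the input at initialization. The construction uses large weights and exact cancellations, we have not optimized $C_0$, and we do not bound gradients with respect to the parameters. We make no claim about training. It remains open whether logarithmic width is compatible with stability under perturbation of the weights.

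## Appendix A. Proof of Theorem 3.1

The block argument in the next lemma is in the style of [14].

**Lemma A.1.** *Let $\varepsilon\le2^{-9}$, and let $U_1,\dots,U_N$ be i.i.d. real random variables with average $\bar U$. Suppose that the event*
$$
E=\Big\{|\bar U|\le4\varepsilon,\ \ \sum_i|U_i|\ge N/2\Big\}
$$
*has probability at least $1/4$. Then $P(|\bar U|>4\varepsilon)\ge c\,e^{-C\varepsilon^2N}$.*

*Proof.* Let $\mu$ be a median of $U_1$. On $E$,
$$
N/4\le\sum_i|U_i-\bar U|\le2\sum_i|U_i-\mu| .
$$
Let $U'$ be an independent copy of $U$, and put $v_i=|U_i-U_i'|$. Given $U$, the events $v_i\ge|U_i-\mu|$ are independent, and each has probability at least $1/2$. Hence $\sum v_i$ stochastically dominates the sum of $|U_i-\mu|$ over a uniformly random subset of indices. That sum is at least half the total with probability at least $1/2$. It follows that $P(\sum v_i\ge N/16)\ge1/8$.

Condition on such a vector $v$. The differences $U_i-U_i'$ have independent uniform signs. Put $m=\lfloor2^{17}\varepsilon^2N\rfloor+1\le N$, and split the indices into $m$ blocks of size at most $2N/m$. The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, each block $B$ satisfies
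$$
\sum_{i\in B}(U_i-U_i')\ge\tfrac12\|v_B\|_2\ge\|v_B\|_1\sqrt{m/(8N)}
$$
with probability at least $3/32$, independently of the others. If all blocks do so, then $\bar U-\bar U'\ge\frac1{16}\sqrt{m/(8N)}>8\varepsilon$. Therefore $2P(|\bar U|>4\varepsilon)\ge\frac18(3/32)^m$. ∎

*Proof of the theorem.* Fix $\ell$ and condition on $\mathcal F_{\ell-1}$. Take orthogonal inputs $x_1,x_2$ of norm $r/2$. The pairs
$$
(X_i,Y_i)=\frac2r\big(h_i^\ell(x_1)-h_i^\ell(0),\ h_i^\ell(x_2)-h_i^\ell(0)\big)
$$
are i.i.d. On $\mathfrak I_\ell$, the averages of $X_i^2$, $Y_i^2$ and $(X_i-Y_i)^2/2$ lie in $[1-\varepsilon,1+\varepsilon]$. Hence the averages of $X_i^2-Y_i^2$ and $2X_iY_i$ are at most $4\varepsilon$ in absolute value. Since
$$
|X_i^2-Y_i^2|+|2X_iY_i|\ge X_i^2+Y_i^2,
$$
at least one of these two sequences also has $\ell^1$-norm at least $N/2$.

If $P(\mathfrak I_\ell\mid\mathcal F_{\ell-1})\ge1/2$, Lemma A.1 therefore applies to one of them. Thus in all cases
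$$
P(\mathfrak I_\ell^c\mid\mathcal F_{\ell-1})\ge\omega:=c\,e^{-C\varepsilon^2N}.
$$
Iterating gives $1-\delta\le e^{-\omega|\mathcal S|}$. So $\omega|\mathcal S|\le2\delta$, which rearranges to the claim. ∎

## Appendix B. Proof of Theorem 3.2

If $N<d$, then $P(\mathfrak I_L)=0$. Assume $N\ge d$, and put $\theta=\prod_{i=0}^{d-2}(1-i/N)$. For $Q=I$, the next lemma follows from a classical identity for expected Gram determinants [15].

**Lemma B.1.** *Let $X$ be an $N\times d$ matrix with i.i.d. square-integrable rows, and let $Q\succeq0$ be deterministic. Then*
$$
\mathbb E\det(X^TQX)\le\theta\det\mathbb E[X^TQX].
$$

*Proof.* By the Cauchy–Binet formula, $\det(X^TQX)$ has degree at most two in each row. Both sides are therefore polynomials in the mean and covariance of a row. We may assume that the rows are Gaussian and, by continuity, that their covariance is nonsingular.

Multiplying $X$ on the right by an invertible matrix scales both sides equally. So we may take $X=Z+\lambda\mathbf 1e_1^T$, where $Z$ is standard Gaussian. Then
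$$
\det\mathbb E[X^TQX]=(\operatorname{tr}Q)^d+\lambda^2(\mathbf 1^TQ\mathbf 1)(\operatorname{tr}Q)^{d-1}.
$$
Let $Z'$ consist of the last $d-1$ columns of $Z$. The determinant is a quadratic form in the first column of $X$, so the term linear in $\lambda$ has mean zero. Fischer's inequality bounds the quadratic term and gives
$$
\mathbb E\det(X^TQX)\le\mathbb E\det(Z^TQZ)+\lambda^2(\mathbf 1^TQ\mathbf 1)\,\mathbb E\det(Z'^TQZ').
$$
For a standard Gaussian matrix with $j$ columns, such an expected determinant equals $j!$ times the $j$-th elementary symmetric polynomial of the eigenvalues of $Q$. By Maclaurin's inequality, this is at most $(\operatorname{tr}Q)^j\prod_{i<j}(1-i/N)$. Apply this with $j=d$ and $j=d-1$. ∎

*Proof of the theorem.* The network is piecewise affine. By Fubini's theorem, for almost every $x$ it is almost surely true that all preactivations are affine near $x$, and that those vanishing at $x$ have zero gradient there. Fix such an $x$, and consider the martingale
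$$
M_\ell=\mathbb E[J_L^TJ_L\mid\mathcal F_\ell].
$$
We claim that $M_\ell=J_\ell^TQ_\ell J_\ell$ for $\ell\ge1$, with deterministic $Q_\ell\succeq0$. We argue by backward induction from $Q_L=I$.

In the always active case, $J_{\ell+1}=W^{\ell+1}J_\ell$. We can take $Q_\ell=\mathbb E[(W^{\ell+1})^TQ_{\ell+1}W^{\ell+1}]$.

In the symmetric case, we also show that $Q_\ell$ is diagonal. A neuron of layer $\ell+1$ with parameters $(w,b)$ contributes the row $\gamma=1_{\{wh^\ell+b>0\}}\,wJ_\ell$ to $J_{\ell+1}$. Negating $(w,b)$ shows that
$$
\mathbb E[\gamma^T\gamma\mid\mathcal F_\ell]=\tfrac12J_\ell^T\,\mathbb E[w^Tw]\,J_\ell,
$$
and $\mathbb E[w^Tw]$ is diagonal. Since $Q_{\ell+1}$ is diagonal, we can take $Q_\ell=\frac12\operatorname{tr}(Q_{\ell+1})\,\mathbb E[w^Tw]$. This proves the claim.

Given $\mathcal F_{\ell-1}$, the rows of $J_\ell$ are i.i.d. Lemma B.1 and Jensen's inequality yield
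$$
\mathbb E\big[(\det M_\ell)^{1/d}\mid\mathcal F_{\ell-1}\big]\le\theta^{1/d}(\det M_{\ell-1})^{1/d}.
$$
On $\mathfrak I_L$ we have $M_L\succeq(N/2)I$. Consequently,
$$
\tfrac N2P(\mathfrak I_L)\le\theta^{L/d}(\det M_0)^{1/d}\le\theta^{L/d}\,\frac{\operatorname{tr}M_0}{d}=\theta^{L/d}N\,\Gamma_L(x).
$$
Finally, $\theta\le e^{-(d-1)(d-2)/(2N)}\le e^{-d^2/(9N)}$ for $d\ge3$. ∎

## Appendix C. Proof of Lemma 4.3

The first layer has the stated form. Suppose that an odd layer has it, so that $\|g_\sigma\|\le2\zeta$ for all $\sigma$.

**The test layer.** For a given test neuron, let $z_{t\sigma}$ be the sum of its digits $\xi_{it}$ over the neurons $i$ of type $\sigma$. Then $\|z\|_1\le k$, so on $B_r$,
$$
|\langle g(z),x\rangle|<k\cdot5K\cdot2\zeta\cdot r=\tfrac12 .
$$
Its preactivation is
$$
\chi(3-a_\tau)+a(\chi\nu^\tau-z)-\langle g(z),x\rangle,\qquad\text{where }2<3-a_\tau<\tfrac52 .
$$
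There are three cases.

- If $z\ne\chi\nu^\tau$, then (4.2) applies because $\|\nu^\tau\|_1\le4$. The preactivation has constant sign on $B_r$ and absolute value greater than $3$.
- If $z=\chi\nu^\tau$ and $\chi=-1$, it is negative on $B_r$.
- If $z=\nu^\tau$ and $\chi=1$, it equals $3-a_\tau-\langle g(\nu^\tau),x\rangle\in(3/2,3)$. We call the neuron a *$\tau$-carrier*.

**The filter layer.** A filter neuron subtracts a random set of test outputs from $3$. If none of them is positive, it is idle. If exactly one is positive and it is a $\tau$-carrier, the neuron outputs $a_\tau+\langle g(\nu^\tau),x\rangle$. In every other case the subtracted amount exceeds $3$, and it outputs $0$. Hence the filter layer is coded, with signals $g(\nu^\tau)$.

**The signals.** In phases $1,2,3$ the new signals are $Kg_\tau$. In phase $0$, (4.1) and (4.3) give
$$
g(\nu^{(u,s)})=\zeta(w_{s+1}-\alpha w_s)(o_{2u}\pm o_{2u+1})=K^{-3}\zeta\alpha^s\,\frac{o_{2u}\pm o_{2u+1}}{\sqrt2}.
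$$
The indices $u$ and $u+d/2$ use the same pair of basis vectors with opposite signs. The new basis is therefore orthonormal. ∎

## Appendix D. Proof of Theorem 4.4

Conditioning on the number of jumps gives $S_0(y)\ge e^{-y}$ and $\frac y2e^{-y}\le S_1(y)\le y$. The formula $S_0(y)=\frac1\pi\int_0^\pi e^{-y(1-\cos\vartheta)}\,d\vartheta$ gives
$$
c(1+y)^{-1/2}\le S_0(y)\le C(1+y)^{-1/2}. \tag{D.1}
$$

**A critical point.** The function $f=S_1S_0^{n-1}$ vanishes at $0$ and at infinity. Let $y_*>0$ maximize it. Then
$$
y_*\ge f(y_*)\ge f(1/n)\ge\frac1{2en}.
$$
Also $S_0(y_*)\ge(2en)^{-1/(n-1)}\ge1/3$, so $y_*\le C$ by (D.1).

**The periodic orbit.** We take $\Lambda_0=1$, and $\Lambda_j=y_*/p_j$ for $j=1,2,3$. The required identities then read $p_1=\psi_0(p_0)$ and $p_{j+1}=\psi(p_j)$ for $j=1,2,3$, where
$$
\psi_0(p)=\frac{S_0(1/e)^3\,S_1(p)^4\,S_0(p)^{3n-4}}{en},\qquad \psi(p)=\frac{f(y_*)}{en}\,S_0\Big(\frac{y_*}{ep}\Big).
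$$
Both functions are continuous and map $(0,1/(en)]$ into itself. On this interval,
$$
\psi_0(p)\ge cp^4/n,\qquad \psi(p)\ge cn^{-2}\sqrt p .
$$
Hence $\Psi=\psi\circ\psi\circ\psi\circ\psi_0$ satisfies $\Psi(p)\ge n^{-C}\sqrt p$ for some $C\ge1$. Thus $\Psi(p)\ge p$ at $p=n^{-2C}$, while $\Psi(p)\le p$ at $p=1/(en)$. Let $p_0$ be a fixed point between these values. The bounds on $p_j$ and $\Lambda_j$ follow.

**The derivative.** Put $\lambda_i(y)=yS_i'(y)/S_i(y)$ for $i=0,1$. These functions are bounded on $(0,C]$, because $S_i(y)/y^i$ is smooth and positive on $[0,C]$.

The derivative of $F_j$ at $p_j\mathbf 1$ is $(p_{j+1}/p_j)E_j$, where $E_j$ has entries $\partial\log F_j(p)_\tau/\partial\log p_\sigma$. The scalar factors cancel over a period, so $A=E_3E_2E_1E_0$.

For $j=1,2,3$,
$$
E_j=\beta I+\lambda_0(y_*)\mathbf 1\mathbf 1^T,\qquad\beta=\lambda_1(y_*)-\lambda_0(y_*).
$$
Its row sums equal $y_*f'(y_*)/f(y_*)=0$. Hence $E_j=\beta\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^T/n$.

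For $j=0$,
$$
E_0=\beta'R+3\lambda_0(p_0)\mathbf 1\mathbf 1^T,\qquad\beta'=\lambda_1(p_0)-\lambda_0(p_0).
$$
Here $R_{(u,s),(u',s')}$ equals $1$ if $u'\in\{2u,2u+1\}$, and $0$ otherwise. Since $\Pi\mathbf 1=0$, we obtain $A=\beta^3\beta'\,\Pi R$, whose norm is at most $C$.

From $R\mathbf 1=4\mathbf 1$ we get $\Pi R\Pi=\Pi R$, and so $(\Pi R)^q=\Pi R^q$. For any $u,u'\in\mathbb Z_{2^q}$, exactly one sequence of $q$ moves $u\mapsto2u$ or $u\mapsto2u+1$ leads from $u$ to $u'$. All entries of $R^q$ are therefore equal, and $\Pi R^q=0$. ∎

## Appendix E. Proof of Theorem 4.1

Let $\eta=\varepsilon n^{-C_1}$, where $C_1$ is a large absolute constant. The constants $C$ below do not depend on $C_1$. We choose $C_0$ after $C_1$, so that in particular $N\ge1/\eta$ and $N\ge\Lambda_j$. Set
$$
k=k_0=\lceil\eta^{-1/2}\rceil\ \text{ in case (a)},\qquad k=3N,\ \ k_0=\lceil N^{1/3}\rceil\ \text{ in case (b)}.
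$$

**Step 1: one test layer and its filter.** In each odd layer, record the frequency of each type in $\Sigma_*$. In each even layer, record the frequency of $\tau$-carriers for each $\tau$, and the frequency of positive neurons.

Let $\mathcal G$ be the event that every recorded frequency, up to layer $L$, is within $\eta$ of its conditional expectation given the earlier layers. By Hoeffding's inequality,
$$
P(\mathcal G^c)\le2(n+1)Le^{-2N\eta^2}\le\delta/3 .
$$

By Appendix C, a test preactivation has a constant nonzero sign on $B_r$. Its law is symmetric, so it is positive with conditional probability exactly $1/2$.

Suppose that a test layer has $Ns$ positive neurons, of which $N\pi_\tau$ are $\tau$-carriers. A filter neuron is then idle with probability $(1-2/N)^{Ns}$, and has type $\tau$ with probability $2\pi_\tau(1-2/N)^{Ns-1}$. On $\mathcal G$ we have $|s-1/2|\le\eta$, so these probabilities are
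$$
1/e+O(\eta)\qquad\text{and}\qquad2\pi_\tau/e+O(\eta). \tag{E.1}
$$
In particular, on $\mathcal G$ every odd layer has idle frequency $p_*=1/e+O(\eta)$.

It remains to compute the probability of a carrier. Couple each digit, before any reset, with an independent rate-one walk run for time $\Lambda_j/N$. Each coupling fails with probability at most $(\Lambda_j/N)^2$. A reset has probability at most $\mathbb ET^2/k^2\le(3\Lambda_j+9\Lambda_j^2)/k^2$. For one neuron, the total error is therefore at most $n^C\eta$.

With the walks in place of the digits, the sums $z_{t\sigma}$, $t<m_j$, are independent walks run for times $\Lambda_jp_\sigma$. Thus a test neuron is a $\tau$-carrier with conditional probability
$$
\frac1{2n}\,S_0(\Lambda_jp_*)^{m_j}\prod_{t<m_j}\prod_{\sigma\in\Sigma}S_{|\nu^\tau_{t\sigma}|}(\Lambda_jp_\sigma)+O(n^C\eta). \tag{E.2}
$$
The identity $S_i'=\frac12(S_{i-1}+S_{i+1})-S_i$ bounds the first two derivatives of $S_i$ by an absolute constant. Write $p^\ell$ for the frequency vector of an odd layer $\ell$ of phase $j$. Combining (E.1) and (E.2), we obtain, on $\mathcal G$,
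$$
\|p^{\ell+2}-F_j(p^\ell)\|_\infty\le n^C\eta. \tag{E.3}
$$

**Step 2: errors do not accumulate.** Each $F_j$ maps $[0,1]^n$ into itself, and its first and second derivatives there are bounded by $n^C$. Put $\Delta_m=p^{8m+1}-p_0\mathbf 1$, and use maximum norms. By (E.3), Taylor's theorem and Theorem 4.4, there is $B=n^C$ such that, on $\mathcal G$,
$$
\Delta_{m+1}=A\Delta_m+\mathcal E_m,\qquad\|\mathcal E_m\|\le B\big(\eta+\|\Delta_m\|^2\big),\qquad\|\Delta_0\|\le\eta,
$$
and
$$
\sum_{i\ge0}\|A^i\|\le\sum_{i<q}C^i\le B .
$$
The last bound uses $q\le\log_2n$.

Take $C_1$ so large that $4B^4\eta\le1$. We claim that $\|\Delta_m\|\le2B^2\eta$ whenever $8m+1\le L$. If this holds for all indices $i<m$, then $\|\mathcal E_i\|\le2B\eta$ for those indices. Hence
$$
\|\Delta_m\|=\Big\|A^m\Delta_0+\sum_{i<m}A^{m-1-i}\mathcal E_i\Big\|\le2B^2\eta,
$$
which proves the claim by induction.

At most three further applications of (E.3) cover the other phases. For large $C_1$, on $\mathcal G$ every odd layer $\ell\le L$ of phase $j$ satisfies
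$$
|p^\ell_\sigma/p_j-1|\le n^C\eta\le\varepsilon/3\qquad(\sigma\in\Sigma). \tag{E.4}
$$

**Step 3: odd layers.** For odd $\ell$ of phase $j$, put $\rho_\ell^2=p_j\zeta_j^2(1+\alpha^2)$. By Lemma 4.3,
$$
\frac1NJ_\ell^TJ_\ell=\sum_\sigma p^\ell_\sigma\,g_\sigma g_\sigma^T,\qquad\sum_\sigma g_\sigma g_\sigma^T=\zeta_j^2(1+\alpha^2)I .
$$
Write $G_\ell=J_\ell^TJ_\ell/(N\rho_\ell^2)$. Then (E.4) gives $\|G_\ell-I\|_{\mathrm{op}}\le\varepsilon/3$.

**Step 4: even layers.** Let $\ell$ be odd, of phase $j$. Let $w$ be the weight vector of a neuron in layer $\ell+1$, and let $\gamma\in\mathbb R^d$ be the gradient of its output. Define
$$
v_j=\mathbb E\big[\|w\|^2\,1_{\{T\le k_0\}}\big],\qquad\rho_{\ell+1}^2=\tfrac12v_j\rho_\ell^2,\qquad G_{\ell+1}=\frac{J_{\ell+1}^TJ_{\ell+1}}{N\rho_{\ell+1}^2}.
$$
We have $P(T=0)\le e^{-1/2}$, and $P(T>k_0)\le1/10$ by Markov's inequality. Averaging over the signs of the digits gives
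$$
K^2/4\le K^2P(1\le T\le k_0)\le v_j\le75K^2\Lambda_j .
$$
Since $\|\gamma\|\le10K\zeta_jT$, it follows that
$$
\|\gamma\|^2/\rho_{\ell+1}^2\le n^CT^2. \tag{E.5}
$$

Let $Y=\gamma\gamma^T1_{\{T\le k_0\}}/\rho_{\ell+1}^2$. The joint law of the neuron and $T$ is invariant under negating the whole row, negating one weight, and permuting the weights. Hence
$$
\mathbb E[Y\mid\mathcal F_\ell]=\frac{v_j}{2N\rho_{\ell+1}^2}J_\ell^TJ_\ell=G_\ell .
$$
By (E.5), the entries of $Y$ are bounded by $n^Ck_0^2$. Their conditional variances are at most $n^C$, because $T$ is binomial with mean at most $n^C$.

Apply Bernstein's inequality to each entry, with deviation $\varepsilon/(3d)$, and take a union bound. In every even layer, the average of the $N$ matrices $Y$ is then within $\varepsilon/3$ of $G_\ell$ in operator norm, except with total probability at most
$$
2d^2L\exp\Big(-\frac{N\varepsilon^2}{n^C(1+\varepsilon k_0^2)}\Big). \tag{E.6}
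$$

In case (a), $\varepsilon k_0^2\le4n^{C_1}$, so (E.6) is at most $\delta/3$. The average equals $G_{\ell+1}$, because $T>k_0$ forces $\gamma=0$.

In case (b), assume $N\ge d^{C_0}\varepsilon^{-3}\log^3(L/\delta)$. The fraction in (E.6) is at least $n^{-C}\min\{N\varepsilon^2,N^{1/3}\varepsilon\}$, so (E.6) is again at most $\delta/3$. Moreover $k_0\ge6\,\mathbb ET$, and Chernoff's bound shows that some neuron has $T>k_0$ with probability at most $NL2^{-k_0}\le\delta/3$. Outside this event, the average equals $G_{\ell+1}$.

Thus, with probability at least $1-\delta$, we have $\|G_\ell-I\|_{\mathrm{op}}\le\varepsilon$ for all layers named in the theorem.

**Step 5: rescaling.** Put $\rho_0=1$. Replace $W^\ell$ by $(\rho_{\ell-1}/\rho_\ell)W^\ell$ and $b^\ell$ by $b^\ell/\rho_\ell$. This replaces $h^\ell$ by $h^\ell/\rho_\ell$. All layers are affine on $B_r$, so $\|G_\ell-I\|_{\mathrm{op}}\le\varepsilon$ is now exactly the event $\mathfrak I_\ell$.

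The numbers $\rho_\ell$, $\ell\ge1$, are deterministic and have period $8$. They are bounded above and below in terms of $d,r,k$. Before rescaling, all weights, biases and activations on $B_r$ were also bounded in terms of $d,r,k$. This gives the stated bounds and periodicity.

Finally, $\Gamma_\ell\le2/p_j$ in odd layers, and $\Gamma_\ell\le n^C\,\mathbb ET^2$ in even layers by (E.5). Both are at most $d^{C_0}$. ∎

## References

[1] L. Lu, Y. Shin, Y. Su and G. E. Karniadakis. Dying ReLU and initialization: theory and numerical examples. *Commun. Comput. Phys.* 28 (2020), 1671–1706.

[2] B. Rister and D. L. Rubin. Probabilistic bounds on neuron death in deep rectifier networks. arXiv:2007.06192.

[3] B. Hanin. Which neural net architectures give rise to exploding and vanishing gradients? *NeurIPS*, 2018.

[4] B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Commun. Math. Phys.* 376 (2020).

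[5] D. Singh and G. J. Sreejith. Initializing ReLU networks in an expressive subspace of weights. arXiv:2103.12499.

[6] C. Kogler, T. Schwarz and S. Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949.

[7] D. Balduzzi et al. The shattered gradients problem: if resnets are the answer, then what is the question? *ICML*, 2017.

[8] R. Burkholz and A. Dubatovka. Initialization of ReLUs for dynamical isometry. *NeurIPS*, 2019.

[9] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press, 1956.

[10] A. Makur, E. Mossel and Y. Polyanskiy. Broadcasting on random directed acyclic graphs. *IEEE Trans. Inform. Theory* 66 (2020).

[11] M. Eigen and P. Schuster. *The Hypercycle*. Springer, 1979.

[12] H. S. Stone. Parallel processing with the perfect shuffle. *IEEE Trans. Comput.* C-20 (1971).

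[13] D. Kane, R. Meka and J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. *RANDOM*, 2011.

[14] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109 (1990).

[15] H. R. van der Vaart. A note on Wilks' internal scatter. *Ann. Math. Statist.* 36 (1965).
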